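# Generic Loss of Entanglement at Equilibrium in Multi-Player Quantum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum game theory asks what changes when strategic players share entanglement. In the Eisert–Wilkens–Lewenstein (EWL) protocol, each player acts locally on a shared state, and a measurement determines the payoffs. The best-known equilibria of this protocol keep the state entangled. In this paper, we prove that such equilibria are exceptional. For the EWL state, with any number of players and any degree of entanglement, almost every choice of payoff operators makes the final state of every Nash equilibrium fully separable. We then consider states of arbitrary Schmidt rank, including all two-player pure states, in local dimensions that are polynomially large in the number of joint actions. In almost every such game, even a first-order equilibrium exists if and only if each player's opponents jointly mix at least as many actions as the Schmidt rank. At every such equilibrium, the state can be replaced by a shared classical random variable. For three or more players, this second result assumes distinct Schmidt coefficients. Some such assumption is necessary: one GHZ state supports entangled equilibria only in a null set of games, but two copies support them in an open set.

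## I. Introduction

A prediction of game theory is useful only if it survives small errors in the payoffs. For finite classical games, Harsanyi showed that all equilibria of almost every game have this property [1]. In a quantum game, the payoffs are produced by a physical measurement, which is never calibrated exactly. It is therefore natural to ask which quantum equilibria occur for typical payoffs.

Eisert *et al.* introduced an entangled version of the Prisoner's Dilemma with a cooperative equilibrium [2]. Benjamin and Hayden observed that this equilibrium disappears when all unitaries are allowed [3]. They then found multiplayer games with *coherent* equilibria, in which entanglement is preserved and acts as a contract [4]. Du *et al.* found pure equilibria for two players below an entanglement threshold [5]. Landsburg classified the mixed equilibria of maximally entangled two-qubit games with the ideal EWL measurement [6]. Bolonek-Lasoń and Kosiński traced the lack of pure equilibria at maximal entanglement to the stabilizer of the initial state [7], [8]. When arbitrary probability measures are allowed, equilibria exist by Glicksberg's theorem [9], [10]. Other authors reproduced particular quantum equilibria classically by changing the protocol [11], [12]. These works leave open whether entanglement survives in the equilibria of a typical game.

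Habibi and Maghsudi recently formulated the Extended EWL (EEWL) game, in which this question can be posed in general [13]. The payoff operators are arbitrary, and player $i$ mixes $m_i$ trainable unitaries. They proposed the Unitary Strategy Matrix Exponential Algorithm (USMEA) for learning these strategies. They also stated that Nash equilibria exist when all $m_i\ge2$, and that USMEA always has a fixed point [13, Theorems 1 and 6]. We show that both statements fail in general, because existence depends on whether the players have enough randomness to destroy the entanglement.

A simple example shows the mechanism. Suppose two players choose only local phases $\theta_1,\theta_2$. The EWL state then depends only on $\theta_1+\theta_2$. Let the payoffs be $\cos(\theta_1+\theta_2)$ and $\cos(\theta_1+\theta_2-\varepsilon)$, with $0<\varepsilon<\pi$. Two optimality conditions constrain one variable, so there is no pure equilibrium. In a mixed equilibrium, both $e^{\mathrm i\theta_1}$ and $e^{\mathrm i\theta_2}$ must have mean zero. An arbitrarily small conflict of interest thus removes all coherence.

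Our proofs combine the stabilizer viewpoint of [7], [8] with dimension counting in the style of [1], [14]. The difficulty is that mixing can hide parts of a strategy from the final state, and hidden parameters might satisfy the surplus equation. Even classically, generic finiteness can fail when payoffs depend only on outcomes [15].

**Our contributions:**

- For the $N$-player EWL state, we prove that every equilibrium of almost every game is fully separable. There is no restriction on dimensions or mixing, and the players may use arbitrary channels (Theorem 1).
- For general Schmidt rank and large local dimensions, we find the exact number of actions needed for a fixed point of USMEA, and prove that all fixed points of almost every game are classical (Theorems 2 and 3).
- We characterize the states that support pure equilibria in an open set of games, and show that two GHZ states support entangled equilibria in such a set (Theorems 4 and 5).

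Sections II–IV introduce the notation, the model, and its symmetries. Section V states the results, Section VI applies them to known games, and Section VII concludes. The proofs are in the Supplementary Materials.

## II. Notations

There are $N\ge2$ players, and player $i$ controls $\mathbb C^{d_i}$. We write $\mathbb M_n$ for the complex $n\times n$ matrices, $E_{xy}$ for the matrix units, and $\mathcal U(n)$ for the unitary group. The subscript $-i$ refers to all players except $i$. A state is *fully separable* if it is a mixture of $N$-fold product states, and *entangled* otherwise.

Except in Theorem 4, the initial state is $\rho_0=|\psi\rangle\langle\psi|$, where

$$
|\psi\rangle=\sum_{x=1}^{s}\sqrt{\lambda_x}\,|x\rangle^{\otimes N},\qquad \lambda_x>0,\quad 2\le s\le\min_i d_i. \tag{1}
$$

We call $s$ the Schmidt rank and set $D=\operatorname{diag}(\sqrt{\lambda_x})$. Every entangled two-player pure state has this form in suitable local bases. The case $s=2$ covers the entangled initial states of [2], [4], [5], [6] and of all experiments in [13].

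For linear maps $\Phi_i:\mathbb M_s\to\mathbb M_{d_i}$, define

$$
\rho(\Phi_1,\dots,\Phi_N)=\sum_{x,y}\sqrt{\lambda_x\lambda_y}\,\bigotimes_{i}\Phi_i(E_{xy}). \tag{2}
$$

We write $\rho(\delta;\Phi_{-i})$ when $\Phi_i$ is replaced by a linear map $\delta$.

## III. Model

In this section, we recall the EEWL game and define the profiles that we study.

**Definition 1.** Fix the dimensions and the initial state. A *game* is a tuple $R=(R_1,\dots,R_N)$ of Hermitian operators on $\bigotimes_i\mathbb C^{d_i}$. The games form a real vector space $\mathcal G$. The terms "null" and "almost every" refer to Lebesgue measure on $\mathcal G$.

**Mixed Strategy Setup:** In a profile $z$, player $i$ applies $U^{(i)}_j\in\mathcal U(d_i)$ with probability $p^{(i)}_j$, for $j=1,\dots,m_i$. We delete unused actions, so all probabilities are positive. A profile is *pure* if all $m_i=1$. Put

$$
M=\prod_i m_i,\qquad m_{-i}=M/m_i .
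$$

Let $V_j^{(i)}$ be the restriction of $\sqrt{p_j^{(i)}}\,U_j^{(i)}$ to $\mathbb C^s$. The channel of player $i$ is $\Phi_i(X)=\sum_jV_j^{(i)}XV_j^{(i)\dagger}$. For $\mathbf j=(j_1,\dots,j_N)$, let $w_{\mathbf j}=\big(\bigotimes_iV^{(i)}_{j_i}\big)\psi$. The final state and the payoffs are

$$
\rho=\rho(\Phi_1,\dots,\Phi_N)=\sum_{\mathbf j}w_{\mathbf j}w_{\mathbf j}^\dagger,\qquad \bar r^{(i)}=\operatorname{Tr}(R_i\rho).
$$

**Nash Equilibrium:** A profile is a Nash equilibrium if no player gains by changing its unitaries or probabilities. By Carathéodory's theorem, every probability measure on $\mathcal U(d_i)$ induces the same channel as a finitely supported one. Results for all finite $m_i$ therefore cover arbitrary mixed strategies.

A tangent vector of player $i$ consists of skew-Hermitian matrices $X_j$, with $\dot U_j^{(i)}=X_jU_j^{(i)}$, and numbers $\dot p_j$ that sum to zero. It changes the final state by

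$$
\rho(\dot\Phi_i;\Phi_{-i})=\sum_{\mathbf j}\Big([X_{j_i}\otimes I,\,w_{\mathbf j}w_{\mathbf j}^\dagger]+\frac{\dot p_{j_i}}{p^{(i)}_{j_i}}\,w_{\mathbf j}w_{\mathbf j}^\dagger\Big). \tag{3}
$$

Let $\mathcal E_i$ be the real vector space of these operators, and let $H_i$ be the Shannon entropy of $p^{(i)}$.

**Definition 2.** A profile is *stationary at temperature* $T\ge0$ if, for every player $i$ and every tangent vector of that player,

$$
\operatorname{Tr}\big(R_i\,\rho(\dot\Phi_i;\Phi_{-i})\big)+T\dot H_i=0. \tag{4}
$$

Every Nash equilibrium is stationary at $T=0$.

**Definition 3.** A profile is *classical* if, for some decomposition (1) of $\psi$, every $E_{xy}$ with $x\ne y$ is annihilated by at least two of the channels $\Phi_i$.

**Remark 1.** At a classical profile, the off-diagonal terms of (2) vanish even after a unilateral deviation. Replacing $\rho_0$ by $\sum_x\lambda_x(E_{xx})^{\otimes N}$ therefore changes neither the outcome nor any incentive. This state is a shared random variable.

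## IV. USMEA and Local Symmetries

In this section, we relate stationarity to learning and describe the symmetry behind our results.

Let $\ell^{(i)}_j$ be the expected payoff of action $j$ against the other players' mixtures, and let

$$
G_j^{(i)}=\sum_{\mathbf j:\,j_i=j}\operatorname{Tr}_{-i}[R_i,w_{\mathbf j}w_{\mathbf j}^\dagger].
$$

Condition (4) says that all $G_j^{(i)}$ vanish and that $\ell_j^{(i)}-T\log p_j^{(i)}$ does not depend on $j$. For $T>0$, USMEA [13] updates the players in turn by

$$
U_j^{(i)}\leftarrow \exp(\eta_iG_j^{(i)})\,U_j^{(i)},\qquad p^{(i)}\leftarrow\operatorname{softmax}(\ell^{(i)}/T).
$$

We assume $\eta_i>0$ and $\eta_i\|R_i\|_{\rm op}<\pi$, which includes the safe step sizes of [13]. Since $\|G_j^{(i)}\|_{\rm op}\le2\|R_i\|_{\rm op}$, the exponential equals $I$ only if $G_j^{(i)}=0$. Each variable is updated once per sweep. Hence the fixed points of USMEA are exactly the stationary profiles.

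Let $g\in\mathcal U(s)$ be diagonal. If $N=2$, we allow any $g$ that commutes with $D$. Extend $g$ by the identity outside $\mathbb C^s$. A *gauge transformation* multiplies all actions of one player $i<N$ on the right by $g$, and all actions of player $N$ on the right by $\bar g$. It fixes every $w_{\mathbf j}$. By (3), it preserves stationarity in every game.

## V. Theoretical Analysis

In this section, we first treat the EWL state, then general Schmidt rank, and finally the limits of the phenomenon. The temperature $T\ge0$ is arbitrary but fixed.

**Theorem 1.** *Let $s=2$, with arbitrary $N$, $d_i$, and $\lambda_x$. For almost every game, every stationary profile, with any numbers of actions, has a fully separable final state. In particular, this holds for every mixed Nash equilibrium. The statement about Nash equilibria remains true if the players may use arbitrary quantum channels.*

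**Remark 2.** If the final state of a Nash equilibrium is used as the initial state, then doing nothing is a Nash equilibrium with the same payoffs. Thus, in almost every game, each equilibrium payoff of the EWL state is also an equilibrium payoff of a separable state, under the same rules and measurement.

For larger Schmidt rank, destroying coherence takes more randomness. The next theorem gives a sufficient amount in every dimension.

**Theorem 2.** *If $m_{-i}\ge s$ for all $i$, then every game has a classical profile with these action numbers that is stationary at every temperature.*

Our second main result shows that this amount is also necessary.

**Theorem 3.** *Fix $m_1,\dots,m_N$.*

1. *Suppose that $N=2$ or that the $\lambda_x$ are pairwise distinct, and that $d_i\ge3M^3$ for all $i$. For almost every game, every stationary profile with these action numbers is classical, and one exists if and only if*

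$$
m_{-i}\ge s\quad\text{for all } i. \tag{5}
$$

2. *For arbitrary $d_i$ and $\lambda_x$, if $s>2M^2\min_im_i$, then almost every game has no stationary profile with these action numbers.*

**Remark 3.** For two players with $m$ actions each, the threshold is $m\ge s$, and $6\log_2m+2$ qubits per player satisfy the dimension hypothesis. If they share $k$ Bell pairs, the threshold is $2^k$ actions each.

**Corollary 1.** *Under the hypotheses of Theorem 3(1), suppose that (5) fails. Then almost every game has no Nash equilibrium with at most $m_i$ actions for each player $i$. For almost every game, the USMEA iterates fail to converge from every initialization, both at the fixed temperature $T>0$ and under annealing to zero.*

We next determine when fully coherent play is robust. For an arbitrary state $\rho_0$, pure or mixed, let

$$
\mathcal E_i^0=\{[X\otimes I,\rho_0]: X\in\mathbb M_{d_i},\ X^\dagger=-X\}.
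$$

**Theorem 4.** *If the sum $\mathcal E_1^0+\dots+\mathcal E_N^0$ is not direct, then almost every game has no pure stationary profile. If it is direct, then a nonempty open set of games has a pure Nash equilibrium.*

For the states (1), the sum is never direct, because all players can shift the same relative phase. However, mixing can remove this overlap without removing the entanglement.

**Theorem 5.** *Let three players share two copies of $(|000\rangle+|111\rangle)/\sqrt2$, with any dimensions $d_i\ge4$. In a nonempty open set of games, there is a Nash equilibrium with four actions per player and an entangled final state. It is stationary at every temperature.*

**Remark 4.** This state has the form (1) with $s=4$ and equal coefficients. Hence the rank hypothesis of Theorem 1 and the coefficient hypothesis of Theorem 3(1) cannot simply be dropped.

## VI. Analysis of Known Games

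In this section, we keep a classical payoff table fixed and vary only the measurement. For a POVM $\{P_\omega\}$ and payoff vectors $r_i$, the payoff operators are $R_i=\sum_\omega r_i(\omega)P_\omega$.

**Corollary 2.** *Suppose that $r_1,\dots,r_N$ and the all-ones vector are linearly independent. Then Theorems 1 and 3 hold with "almost every game" replaced by "almost every POVM."*

**Prisoner's Dilemma and Minority Game:** The hypothesis holds for the Prisoner's Dilemma, where $r_1=(3,0,5,1)$ and $r_2=(3,5,0,1)$. It also holds for the four-player Minority Game, whose payoff vectors have disjoint supports and vanish on ties. Thus almost every miscalibration of the POVM, however small, eliminates all entangled equilibria of these games. This includes the pure equilibria of [5] and the coherent Minority equilibrium of [4].

**The EEWL existence statements:** Two entangled qubits with $m_1=m_2=1$ have no fixed point in almost every game. With $m_1=m_2=2$, $s=3$, and $d_i\ge192$, almost every two-player game has neither a fixed point nor a Nash equilibrium. Glicksberg's theorem does not apply, since strategies with bounded support do not form a convex set.

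The experiments of [13] do not conflict with these results. In all four games, the initial state is a common eigenvector of the payoff operators. The identity profile is then stationary, so the entangled versions of these games lie in the exceptional null set.

## VII. Conclusion

In this paper, we showed that a generic conflict of interest drives the players of an EWL game to destroy their entanglement. For larger Schmidt rank, the randomness needed to do so gives the exact threshold for fixed points of USMEA in large dimension.

The results concern exact equilibria. An entangled equilibrium of an exceptional game remains an approximate equilibrium of nearby games. Special classes such as zero-sum games are null sets and are not covered. We have also not decided whether the dimension hypothesis of Theorem 3(1) can be removed. Theorems 4 and 5 suggest a direction for design: a robust entangled contract should use a state, or a random twirl of one, in which the players control independent directions.

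---

# Supplementary Materials

## S-I. Proofs and Additional Results

We begin with three lemmas. For a set $Z$ of profiles with fixed action numbers, let $\mathcal G(Z)$ be the set of games that have a stationary profile in $Z$.

**Lemma S-1.** *Let $Z$ be semialgebraic. If $\mathcal G(Z)$ is not null, then there are a nonempty open set $\Omega\subset\mathcal G$ and a $C^1$ map $z:\Omega\to Z$ such that $z(R)$ is stationary for $R$.*

**Proof:** Stationarity is expressed by polynomials and logarithms. It is therefore definable in the real exponential field, which is o-minimal [16]. We use three standard facts about such structures [17]. A definable set with empty interior is null. A definable family of nonempty sets has a definable selection. A definable map on a nonempty open set is $C^1$ on a nonempty open subset. Applying them in this order proves the lemma. ∎

Ranks of continuous matrix-valued functions are bounded and lower semicontinuous. We may thus shrink an open set so that finitely many given ranks are constant on it.

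The next lemma is the channel form of a result in [18]. We include a short proof.

**Lemma S-2.** *A channel $\Phi:\mathbb M_2\to\mathbb M_d$ that is not injective has the form $\Phi(X)=\sum_a\operatorname{Tr}(Q_aX)\,\sigma_a$ with $Q_a,\sigma_a\ge0$.*

**Proof:** The kernel contains a nonzero traceless Hermitian matrix. After a unitary change of basis, this matrix is proportional to $\mathrm i(E_{12}-E_{21})$. Then $B=\Phi(E_{12})=\Phi(E_{21})$ is Hermitian. Put $A=\Phi(E_{11})$ and $C=\Phi(E_{22})$.

Complete positivity gives $\begin{pmatrix}A&B\\B&C\end{pmatrix}\ge0$. By the Schur complement criterion, $B=A^{1/2}KA^{1/2}$ for a Hermitian $K$ supported on the range of $A$, and $C'=C-A^{1/2}K^2A^{1/2}\ge0$. Let $K=\sum_at_a\Pi_a$ be the spectral decomposition, and put $v_a=(1,t_a)^{\mathsf T}$. Then

$$
\Phi(X)=\sum_a(v_a^\dagger Xv_a)\,A^{1/2}\Pi_aA^{1/2}+X_{22}\,C'.\qquad∎
$$

**Lemma S-3.** *Fix a symmetric set $\Gamma$ of index pairs, a real diagonal matrix $P$, and vector spaces $\mathcal L_i$ of linear maps $\mathbb M_s\to\mathbb M_{d_i}$. Let $\pi$ set the entries outside $\Gamma$ to zero, and put $F_i=\Phi_i\circ\pi$. Let $z_t$ be the gauge transform of $z$ by $e^{\mathrm itP}$ on players $1$ and $N$. Suppose that every $z$ in a semialgebraic set $Z$ satisfies:*

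*(a) Each $E_{xy}$ with $(x,y)\notin\Gamma$ is annihilated by at least two channels.*

*(b) For all $i$, we have $F_i\in\mathcal L_i$, and $\delta\mapsto\rho(\delta;F_{-i})$ is injective on $\mathcal L_i$.*

*(c) For all $t$, we have $z_t\in Z$, and $\frac{d}{dt}F_1(z_t)\ne0$.*

*Then $\mathcal G(Z)$ is null.*

**Proof:** Suppose not, and take $z(R)$ from Lemma S-1. The profile $z(R)_t$ is stationary for $R$. Through it, regard $F=(F_1,\dots,F_N)$ and the entropies $H_i$ as $C^1$ functions on $\Omega\times\mathbb R$. By (a), $\rho(\delta;\Phi_{-i})=\rho(\delta\circ\pi;F_{-i})$ for all $\delta$. Hence (4) gives, for every tangent vector $v$ of $\Omega\times\mathbb R$,

$$
\operatorname{Tr}\big(R_i\,\rho(dF_i(v);F_{-i})\big)=-T\,dH_i(v). \tag{S1}
$$

Pass to an open subset on which $n=\operatorname{rank}dF$ and $n_i=\operatorname{rank}dF_i$ are constant. Clearly $n\le\sum_in_i$. By the constant rank theorem, we may assume that $F_i$ is a submersion onto an embedded $n_i$-dimensional manifold $Y_i\subset\mathcal L_i$. By (S1), $d(TH_i)$ vanishes on $\ker dF_i$. After shrinking again, $TH_i=h_i\circ F_i$ for a $C^1$ function $h_i$. Thus

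$$
\operatorname{Tr}\big(R_i\,\rho(\delta;F_{-i})\big)=-dh_i(\delta)\quad\text{for all $\delta$ tangent to $Y_i$ at $F_i$.} \tag{S2}
$$

Consider a nonempty level set of $F$. It is a manifold of dimension $\dim\mathcal G+1-n$. On it, (S2) is a fixed system of affine equations for $R$. By (b), this system has rank $\sum_in_i$. By (c), the direction $\partial_t$ is not tangent to the level set, so its projection to $\mathcal G$ is an immersion. Therefore

$$
\dim\mathcal G+1-n\le\dim\mathcal G-\sum_in_i,
$$

which contradicts $n\le\sum_in_i$. ∎

### Proof of Theorem 1

Fix the action numbers. Let $Z$ consist of the profiles for which at least two channels are injective and $\Phi_k(E_{12})\ne0$ for all $k$.

Every profile outside $Z$ has a fully separable final state. If some $\Phi_k(E_{12})$ vanishes, this follows from (2). Otherwise, at least $N-1$ channels have the form in Lemma S-2. Expanding them writes $\rho$ as a sum of tensor products of positive operators.

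We apply Lemma S-3 with $\Gamma$ containing all pairs, $\mathcal L_i$ containing all linear maps, and $P=E_{11}$. Condition (a) is empty. For (b), fix $i$ and consider the four operators

$$
\bigotimes_{k\ne i}\Phi_k(E_{xy}),\qquad x,y\in\{1,2\}.
$$

At least one player $k\ne i$ has an injective channel, so the four factors at that site are linearly independent. All other factors are nonzero. Hence the four operators are linearly independent. By (2), $\rho(\delta;\Phi_{-i})=0$ forces $\delta=0$.

For (c), the gauge flow preserves $Z$ and multiplies $\Phi_1(E_{12})\ne0$ by $e^{\mathrm it}$. Thus $\mathcal G(Z)$ is null. A countable union over the action numbers proves the first statement.

For arbitrary channel strategies, replace profiles by tuples of channels and stationarity by the Nash condition. This condition is semialgebraic and gauge invariant, so the selection in Lemma S-1 is still available. Equation (S1) holds with $T=0$, because each player's channel maximizes its payoff among the channels at nearby parameter values. The rest of the argument is unchanged. ∎

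### Proof of Theorem 2

Relabel the players so that $m_N$ is largest. Since $s\le m_1\cdots m_{N-1}$, we can give the indices $x$ distinct labels $(c_1(x),\dots,c_{N-1}(x))$ with $0\le c_i(x)<m_i$. Add the check digit $c_N(x)=\sum_{i<N}c_i(x)\bmod m_N$. Any two full labels then differ in at least two positions.

Let $\Theta_i=\operatorname{diag}(e^{2\pi\mathrm i\,c_i(x)/m_i})\oplus I$. Given unitaries $U_i$, let player $i$ mix $U_i\Theta_i^{\,j}$ uniformly over $j=1,\dots,m_i$. Its channel annihilates $E_{xy}$ whenever $c_i(x)\ne c_i(y)$, so the profile is classical. By Remark 1, the payoff of an arbitrary action $U$ of player $i$ is $f_i(U;U_{-i})$, where

$$
f_i(U_1,\dots,U_N)=\sum_x\lambda_x\operatorname{Tr}\Big(R_i\bigotimes_kU_kE_{xx}U_k^\dagger\Big).
$$

These functions descend to the product of the flag manifolds

$$
\mathcal F_i=\mathcal U(d_i)\big/\big(\mathcal U(1)^s\times\mathcal U(d_i-s)\big).
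$$

The Euler characteristic of $\mathcal F_i$ is $d_i!/(d_i-s)!$, which is nonzero. By the Poincaré–Hopf theorem, the vector field $(\operatorname{grad}_1f_1,\dots,\operatorname{grad}_Nf_N)$ on $\prod_i\mathcal F_i$ has a zero.

Choose the $U_i$ to represent this zero. All actions of player $i$ represent the same point of $\mathcal F_i$. They are therefore critical points of its payoff and have equal payoffs. Their probabilities are uniform, so (4) holds for every $T$. ∎

### Proof of Theorem 3

The proof has five steps. The first bounds the number of hidden parameters. The next two use this bound to restrict the Schmidt rank and to force an algebraic closure property. The last two identify the resulting algebras and show that they are diagonal.

Let $\mathcal S_i=\Phi_i^\dagger(\mathbb M_{d_i})$, where $\dagger$ denotes the Hilbert–Schmidt adjoint. Let $\mathcal B_i$ be the span of the transposes of the entrywise products of matrices $S_k\in\mathcal S_k$, with one factor for each $k\ne i$. Both spaces contain $I$ and are closed under adjoints. Let $\mathcal A_i$ be the algebra generated by $\mathcal B_i$.

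Contracting (2) with arbitrary operators on the sites $k\ne i$ shows that

$$
\rho(\delta;\Phi_{-i})=0\iff\delta(D\mathcal B_iD)=0. \tag{S3}
$$

We call a profile *closed* if

$$
D^{-1}\mathcal A_iD\subseteq\mathcal S_i\quad\text{for all }i. \tag{S4}
$$

This is a semialgebraic condition.

**Step 1: Counting hidden parameters.** Let $z(R)$ be any $C^1$ selection of stationary profiles on an open set $\Omega$. Let $W$ be the matrix with the $M$ columns $w_{\mathbf j}$, so that $\rho=WW^\dagger$. Regard $W$ and $\rho$ as functions of $R$. Shrink $\Omega$ so that $\operatorname{rank}dW$, $\operatorname{rank}d\rho$, $\dim\mathcal E_i$, and $k_i=\operatorname{rank}\operatorname{Tr}_{-i}\rho$ are constant.

The matrix $W$ determines the probabilities, and hence the equations (3) and (4). A level set of $W$ therefore lies in an affine subspace of codimension $\sum_i\dim\mathcal E_i$. This gives $\operatorname{rank}dW\ge\sum_i\dim\mathcal E_i$.

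On a level set of $\rho$, the matrix $W$ stays in one orbit of right multiplication by $\mathcal U(M)$. This orbit has dimension at most $M^2$. Hence

$$
\sum_i\dim\mathcal E_i\le\operatorname{rank}dW\le\operatorname{rank}d\rho+M^2 .
$$

The image of $d\rho$ lies in $\mathcal E=\sum_i\mathcal E_i$. We conclude that

$$
\dim(\mathcal E_i\cap\mathcal E_k)\le M^2\ \ (i\ne k),\qquad \dim\mathcal E-\operatorname{rank}d\rho\le M^2. \tag{S5}
$$

**Step 2: Bounding the Schmidt rank.** For a real diagonal matrix $A$, put

$$
\Xi(A)=\sum_{x,y}A_{xx}\sqrt{\lambda_x\lambda_y}\,\bigotimes_i\Phi_i(E_{xy}).
$$

If any one player multiplies all its actions on the right by $e^{\mathrm itA}$, the derivative of $\rho$ is $\mathrm i(\Xi(A)-\Xi(A)^\dagger)$. This operator therefore lies in $\mathcal E_1\cap\mathcal E_2$.

We have $\operatorname{Tr}_{-1}\Xi(A)=\Phi_1(AD^2)$. Each $\Phi_1(E_{xx})$ has rank at most $m_1$, and their sum has rank at least $s$. They thus span a real space of dimension at least $s/m_1$. The image of $\Xi$ has at least this dimension.

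Every $\Xi(A)$ has the form $W'W^\dagger$. If it is Hermitian, it is supported on the range of $W$. Such Hermitian operators form a real space of dimension at most $M^2$. Hence $\dim(\mathcal E_1\cap\mathcal E_2)\ge s/m_1-M^2$. By (S5) and symmetry between the players,

$$
s\le2M^2\min_im_i. \tag{S6}
$$

Together with Lemma S-1, this proves part (2). From now on, we assume the hypotheses of part (1).

**Step 3: The selected profiles are closed.** Fix $i$ and write $V_j=V_j^{(i)}$. The support of $\operatorname{Tr}_{-i}\rho=\Phi_i(D^2)$ is the span of the ranges of the $V_j$. Its dimension satisfies $k_i\le m_is\le2M^3$ by (S6). Let $Q$ project onto its orthogonal complement. Then

$$
q=\operatorname{rank}Q=d_i-k_i\ge M^3 .
$$

We compare $\operatorname{im}d\rho$ and $\mathcal E$ after left multiplication by $Q\otimes I$.

The projection $Q$ is a $C^1$ function of $R$, since its rank is constant. Differentiating $(Q\otimes I)\rho=0$ gives

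$$
(Q\otimes I)\dot\rho=-\big(Q\dot Q(I-Q)\otimes I\big)\rho .
$$

Thus $(Q\otimes I)\operatorname{im}d\rho$ has real dimension at most $2qk_i$.

Now take arbitrary linear maps $C_j:\mathbb C^s\to\operatorname{im}Q$. The tangent vector $X_j=(C_jV_j^\dagger-V_jC_j^\dagger)/p_j^{(i)}$, with $\dot p=0$, gives $\dot V_j=C_j$. Hence $(Q\otimes I)\mathcal E$ contains $\rho(\delta;\Phi_{-i})$, where $\delta(X)=\sum_jC_jXV_j^\dagger$. Define

$$
\mathcal V=\{(DV_j^\dagger v)_{j}:v\in\mathbb C^{d_i}\}\subseteq(\mathbb C^s)^{m_i}.
$$

This space has complex dimension $k_i$. Let $\mathcal V'\supseteq\mathcal V$ be the span of the vectors $(B\xi_j)_j$ with $B\in\mathcal B_i$ and $\xi\in\mathcal V$.

By (S3), $\rho(\delta;\Phi_{-i})$ vanishes exactly when the block row $(C_jD)_j$ annihilates $\mathcal V'$. Therefore $(Q\otimes I)\mathcal E$ has real dimension at least $2q\dim_{\mathbb C}\mathcal V'$. The second bound in (S5) gives

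$$
2q\,(\dim_{\mathbb C}\mathcal V'-k_i)\le M^2 .
$$

Since $2q>M^2$, we obtain $\mathcal V'=\mathcal V$. Thus $\mathcal V$ is invariant under $\mathcal B_i$, and hence under $\mathcal A_i$.

The space $D\mathcal S_iD$ is spanned by the matrices $\sum_j\xi_j\zeta_j^\dagger$ with $\xi,\zeta\in\mathcal V$. It is therefore invariant under left multiplication by $\mathcal A_i$. It contains $D^2$, so $\mathcal A_iD^2\subseteq D\mathcal S_iD$. This is (S4).

Applying Lemma S-1 to the set of profiles that are not closed, we conclude that in almost every game all stationary profiles are closed.

**Step 4: Structure of closed profiles.** The *pattern* of a matrix space is the set of positions at which some element is nonzero. The pattern of $\mathcal S_k$ is the symmetric set $\Gamma_k=\{(x,y):\Phi_k(E_{xy})\ne0\}$. The pattern of $\mathcal B_i$ is $\bigcap_{k\ne i}\Gamma_k$, and (S4) places it inside $\Gamma_i$. Hence every $\mathcal B_i$ has the same pattern $\Gamma=\bigcap_k\Gamma_k$. In particular, condition (a) of Lemma S-3 holds. Let $\pi$ be the corresponding projection.

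By (S4),

$$
D^{-1}\mathcal B_kD\subseteq D^{-1}\pi(\mathcal A_k)D\subseteq\pi(\mathcal S_k). \tag{S7}
$$

For $i\ne k$, choose an element of each remaining $\mathcal S_l$ that has no zero entry on $\Gamma$. Entrywise multiplication by these elements shows that $\dim\pi(\mathcal S_k)\le\dim\mathcal B_i$. This holds for all $i\ne k$, so both inclusions in (S7) are equalities.

The spaces $\pi(\mathcal S_k)$ and $\mathcal B_k$ are closed under adjoints. Therefore $D^{-1}\mathcal B_kD=D\mathcal B_kD^{-1}$, and $\mathcal B_k$ is invariant under $X\mapsto D^2XD^{-2}$. This map is diagonalizable with positive eigenvalues. The maps $X\mapsto DXD^{-1}$ and $X\mapsto[\log D,X]$ are polynomials in it. They therefore preserve $\mathcal B_k$, and hence also $\mathcal A_k$.

We use the standard normal form of such an algebra. Let $h$ be the orthogonal projection of $\log D$ onto $\mathcal A_k$. This projection preserves adjoints and is an $\mathcal A_k$-bimodule map. Thus $[\log D,X]=[h,X]$ on $\mathcal A_k$, and $h'=\log D-h$ commutes with $\mathcal A_k$. In some orthonormal basis,

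$$
\mathcal A_k=\bigoplus_a\mathbb M_{n_a}\otimes I_{l_a}. \tag{S8}
$$

Here $h=\bigoplus_ah_a\otimes I$ and $h'=\bigoplus_aI\otimes h'_a$. Diagonalizing all $h_a$ and $h_a'$ shows that (S8) holds in an orthonormal eigenbasis of $D$.

We claim that the pattern of $\mathcal A_k$ lies in $\Gamma$. By (S4), it lies in $\Gamma_k$. For $N=2$, we have $\Gamma_k=\Gamma$, which proves the claim. If the $\lambda_x$ are distinct, the eigenbasis is the standard basis up to order and phases. By (S8), the pattern of each $\mathcal A_k$ is then an equivalence relation containing $\Gamma$. The transitive closure of $\Gamma$ thus lies in every $\Gamma_k$, so $\Gamma$ is transitive. The matrices supported on $\Gamma$ then form an algebra containing $\mathcal B_k$, which again proves the claim.

Combining these facts gives

$$
\mathcal A_k=\mathcal B_k=\pi(\mathcal S_k)\subseteq\mathcal S_k. \tag{S9}
$$

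**Step 5: Removing the remaining coherence.** Under our hypotheses, every unitary $g$ that commutes with $D$ defines a gauge transformation on players $i$ and $N$. It replaces $\mathcal S_i$ and $\mathcal A_i$ by $g^\dagger\mathcal S_ig$ and $g^\dagger\mathcal A_ig$. It acts in the same way with $\bar g$ for player $N$, and fixes the spaces of the other players. In particular, it preserves closedness.

We may therefore normalize a closed profile so that, for each $k<N$, (S8) holds in a reordering of the standard basis. There are finitely many possibilities for these $N-1$ algebras. By (S9), they determine $\Gamma$ and $\mathcal A_N$.

Fix one possibility for which $\Gamma$ contains an off-diagonal pair. Let $Z$ be the set of closed profiles with these algebras. Then $\mathcal A_1$ has a block with $n_a\ge2$, so it contains a diagonal projection $P$ that is not central. Since $P\in\mathcal S_1$ and every $\mathcal S_k$ contains $I$, we also have $P\in\mathcal B_N=\mathcal A_N$. Hence the gauge flow of $P$ preserves $Z$. The map $F_1^\dagger$ has range $\mathcal A_1$, and its derivative along the flow is $-\mathrm i[P,F_1^\dagger(\cdot)]\ne0$. This is condition (c) of Lemma S-3.

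For (b), let $\mathcal L_i$ consist of the maps whose adjoints take values in $\mathcal A_i$. By (S9), $F_i\in\mathcal L_i$. Suppose that $\delta\in\mathcal L_i$ and $\rho(\delta;F_{-i})=0$. Since $\delta=\delta\circ\pi$, (S3) gives $\delta(D\mathcal A_iD)=0$. For every $Y$, the matrix $A=\delta^\dagger(Y)\in\mathcal A_i$ then satisfies

$$
\|D^{1/2}AD^{1/2}\|_F^2=\langle A,DAD\rangle=\langle Y,\delta(DAD)\rangle=0.
$$

Thus $\delta=0$. Lemma S-3 shows that $\mathcal G(Z)$ is null.

Outside these finitely many null sets, every stationary profile is gauge equivalent to one for which $\Gamma$ is the diagonal. A gauge transformation amounts to a change of the decomposition (1), so the profile is classical.

Finally, at a classical profile,

$$
\rho(\mathrm{id};\Phi_{-i})=\sum_x\lambda_x\,E_{xx}\otimes\bigotimes_{k\ne i}\Phi_k(E_{xx}).
$$

This state has rank at least $s$ and is a mixture of $m_{-i}$ pure states. Hence (5) is necessary. It is sufficient by Theorem 2. ∎

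### Proof of Corollary 1

The dimension hypothesis and the failure of (5) persist when the action numbers decrease. Apply Theorem 3 to the given and all smaller action numbers, at temperatures $0$ and $T$. This excludes Nash equilibria and fixed points. At fixed temperature, the update is continuous, so a limit of the iterates would be a fixed point.

Suppose the iterates converge while the temperatures $T_t$ tend to zero. The step-size condition forces all $G_j^{(i)}$ to vanish in the limit. For actions with positive limiting probabilities,

$$
\ell_j^{(i)}-\ell_{j'}^{(i)}=T_t\log\big(p_j^{(i)}/p_{j'}^{(i)}\big)\to0 .
$$

After unused actions are deleted, the limit is stationary at temperature zero. This has been excluded. ∎

### Proof of Theorem 4

Pure profiles produce the states in the local unitary orbit of $\rho_0$. This orbit has dimension $\dim\sum_i\mathcal E_i^0$. At a state $\rho$ of the orbit, stationarity means that $R_i$ is orthogonal to $[X\otimes I,\rho]$ for all skew-Hermitian $X\in\mathbb M_{d_i}$. The stationary pairs $(\rho,R)$ therefore form a vector bundle of total dimension

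$$
\dim\mathcal G+\dim\sum_i\mathcal E_i^0-\sum_i\dim\mathcal E_i^0 .
$$

If the sum is not direct, this is less than $\dim\mathcal G$, and the projection to $\mathcal G$ is null.

Suppose the sum is direct. Let $K_i\subset\mathcal U(d_i)$ be the stabilizer of $\rho_0$ under the action of player $i$ alone. All payoffs descend to the compact manifold $\prod_i\mathcal U(d_i)/K_i$. Its tangent space at the identity is the external direct sum of the $\mathcal E_i^0$. In the game $R_1=\dots=R_N=\rho_0$, the common payoff is

$$
\|\rho_0\|_F^2-\tfrac12\|\rho-\rho_0\|_F^2 .
$$

Its Hessian at the identity is $(e_i)_i\mapsto-\|\sum_ie_i\|_F^2$, which is negative definite. By the implicit function theorem, every nearby game has a stationary point near the identity.

In the unperturbed game, each player has a unique and nondegenerate global maximizer on $\mathcal U(d_i)/K_i$. After a $C^2$-small perturbation, the nearby critical point is still the global maximizer. Thus the stationary point is a Nash equilibrium. ∎

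### Proof of Theorem 5

Each player holds two qubits. In this proof, $X,Y,Z$ are the Pauli matrices, and a pair of letters denotes an operator on one player's two qubits. The operators

$$
g=XI\otimes XI\otimes XI,\qquad h=ZX\otimes ZX\otimes IX
$$

fix $\psi$. Write $g_i,h_i$ for their local factors. Let $\tau_i$ be the channel that applies one of $I,g_i,h_i,g_ih_i$ uniformly at random. In larger dimensions, we extend actions by the identity and states by zero.

Applying $g_i$ to $\psi$ has the same effect as applying the other two factors of $g$, and the same holds for $h_i$. The other players' channels absorb these factors. Hence any two of the three channels already produce the state

$$
\bar\rho=(\tau_1\otimes\tau_2\otimes\tau_3)(\rho_0).
$$

The state $\rho_0$ is the average of its $64$ Pauli stabilizers. On each GHZ copy, these are generated by $X\otimes X\otimes X$ and by pairs of $Z$ operators. A stabilizer survives the channels exactly when its $i$-th factor commutes with $g_i$ and $h_i$ for all $i$. This leaves

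$$
\bar\rho=\tfrac1{64}\big(I+S_1+S_2-XY\otimes XY\otimes XX\big), \tag{S10}
$$

where $S_1=IX\otimes IX\otimes IX$ and $S_2=XZ\otimes XZ\otimes XI$.

The operators $IX$ and $XZ$ anticommute. Every fully separable state therefore satisfies $\langle S_1\rangle+\langle S_2\rangle\le\sqrt2$. For $\bar\rho$, this sum equals $2$, so $\bar\rho$ is entangled.

Next, the spaces $\mathcal E_i^0$ of $\bar\rho$ are pairwise orthogonal. To see this, expand the inner product of commutators at two different sites using (S10). At every site, the four terms have mutually orthogonal factors. The third site therefore removes all cross terms. Each remaining term contains a factor $\operatorname{Tr}(B[A,B])=0$.

By Theorem 4, a nonempty open set of games has a pure Nash equilibrium $(U_1,U_2,U_3)$ for the initial state $\bar\rho$. Return to the initial state $\psi$, and let player $i$ apply $\tau_i$ followed by $U_i$. Against the other two players, every unitary deviation gives the same final state as in the game with initial state $\bar\rho$. Hence this profile is a Nash equilibrium. Its final state is locally unitarily equivalent to $\bar\rho$, so it is entangled. Each player mixes four optimal actions uniformly, so the profile is stationary at every temperature. ∎

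### Proof of Corollary 2

The POVMs form a convex set with nonempty interior in the affine space of Hermitian tuples satisfying $\sum_\omega P_\omega=I$. By the independence hypothesis, the affine map $(P_\omega)\mapsto(R_1,\dots,R_N)$ from this space to $\mathcal G$ is surjective. The preimage of a null set under a surjective affine map is null. ∎
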